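\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{example}{\textbf{Example}}
\newtheorem{algorithm}{\textbf{Algorithm}}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE \bf Scale Invariance Makes Unicast Network Tomography Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In generalized network tomography, one wants the distributions of independent link delays $X_1,\ldots,X_N$ from only the marginal distributions of the path delays $Y=AX.$ For rank deficient $A,$ existing guarantees concern exponential delays and their mixtures. In this paper, we show that the form of the delay model is irrelevant, as long as the model does not fix a unit of time. Let each link follow any real analytic parametric family with finite means that is closed under rescaling, and let the columns of $A$ be distinct and non-zero. For almost every parameter value, the path marginals then determine every link distribution up to a constant shift. They also determine the number of links and the matrix $A,$ since the true network is the only explanation with the fewest parameters. A minimum distance scheme recovers the matrix and attains the parametric rate. We further characterize all analytic families, closed under rescaling or not, that are identifiable on every such network, and show that finite mixtures with arbitrary known components always are. Lastly, if the links share one shape and have multiplicatively independent scales, then the shape can be arbitrary and completely unknown.
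\end{abstract}

\section{Introduction}
\label{sec:intro}
Network tomography \cite{Vardi96} infers the behavior of the interior of a network from aggregate measurements. In delay tomography, the link delays form a vector $X$ with independent components, and the path delays are $Y=AX$ for a binary routing matrix $A.$ There are usually more links than paths. The standard remedy is to use multicast probes, which reveal the dependence among the components of $Y.$ On a tree, this identifies discrete link distributions \cite{LoPresti02} and, up to shifts, very general ones \cite{Chen07}. Joint cumulants also reveal $A$ \cite{Smith20}. If every choice of discrete link distributions is to be identified, probes that split at each internal node are in fact necessary \cite{Lawrence06}. Such probes have also been the basis for fitting parametric families like the gamma \cite{Lawrence07}.

Much less is known for pure unicast probes, which reveal only the marginals of $Y.$ Xia and Tse \cite{Xia06} studied exponential delays and mixtures of exponentials. Thoppe \cite{Thoppe12,Thoppe12b} called the unicast problem generalized network tomography (GNT). He gave a scheme for generalized hyperexponential (GH) delays with known rates and generic weights, on any known matrix with distinct non-zero columns. Its correctness rests on a hypothesis about spurious polynomial roots that was checked by simulation. He also suggested that the approach should be universal, i.e., should extend to other delay models. Related end-to-end results concern queueing networks \cite{Baccelli09}, including the recent generic identifiability results of Glynn and Mandjes for Jackson networks \cite{Glynn26}, and the topology of sparse random graphs \cite{Anandkumar11}. To our knowledge, there has been no general answer to the question of which delay models can do without multicast.

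In this paper we answer this question for all analytic parametric models. Our main result, Theorem~\ref{thm:main}, is that \emph{every} such model with finite means and a free scale is identifiable at almost every parameter value, up to the shifts that multicast also leaves undetermined. The links may follow different models, and $A$ need not be known. This covers gamma, lognormal, Pareto and phase type delays, as well as M/G/1 waiting times. No closed form, zero or pole of a transform is used. The idea is that the deformations which one link can pass on to others lie in a canonical finite dimensional space of functions. A free scale makes this space invariant under dilation. It must then consist of power functions, like the exponents of stable laws, and finite means leave only the constant delay.

Some of our tools come from elsewhere. Deducing generic uniqueness from tangent spaces goes back to Terracini; see \cite{Chiantini02}. Linear independence of derivatives is a hypothesis in the theory of additive decoders \cite{Lachapelle23}, whereas here it is derived from scale invariance. Passing to a logarithmic variable is classical in characterizations of stable laws \cite{Kagan73}. Theorem~\ref{thm:shape} uses the cross relation of blind channel identification \cite{Xu95} and factorization of exponential sums in the spirit of Ritt \cite{Ritt27}.

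Section~\ref{sec:model} fixes the notation and the problem. Section~\ref{sec:core} constructs the space mentioned above. Section~\ref{sec:scheme} proves the main theorem and gives the estimator. Section~\ref{sec:univ} treats models without a free scale and links of unknown shape. Examples and a discussion follow in Sections~\ref{sec:ex} and \ref{sec:disc}.

\section{Model and Problem Description}
\label{sec:model}
The \emph{exponent} of a non-negative random variable $X$ is
\[
\psi(t)=-\log\mathbb{E}\exp(-tX),\qquad t>0.
\]
It is concave, tends to $0$ as $t\to0,$ determines the distribution, and adds over independent summands. It belongs to the space $V$ of real analytic functions on $(0,\infty).$ The constant $b$ has exponent $bt,$ and we write $\R t$ for the span of the function $t.$ For $a\in\R^m$ and $v\in V,$ let $a\otimes v=(a_1v,\ldots,a_mv)\in V^m.$

Parameter sets are connected open subsets of Euclidean spaces, and ``almost every'' refers to Lebesgue measure. A map $f:\Theta\to V^m$ is \emph{analytic} if $f(\theta)(t)$ is jointly real analytic in $(\theta,t).$ A property is \emph{generic} if it holds outside the zero set of a non-zero analytic function. Such a zero set is closed and null. The dimension of the span of finitely many analytic maps is detected by minors of their values at finitely many $t.$ It is therefore generically equal to its maximum.

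\begin{definition}
A \emph{model} is a family of distributions on $[0,\infty)$ whose exponents form a non-constant analytic map $\theta\mapsto\psi_\theta.$ Its \emph{tangent space} $T(\theta)\subset V$ is the span of the partial derivatives of $\psi_\theta$ with respect to $\theta.$
\end{definition}

The parametrization is allowed to be redundant.

\begin{definition}
A model is \emph{scalable} if $t\partial_t\psi_\theta\in T(\theta)$ for every $\theta.$ It is \emph{admissible} if it is scalable and its members are non-constant with finite means. The \emph{dimension} of an admissible model is the maximal dimension of $T(\theta)$ modulo $\R t.$
\end{definition}

Since $cX$ has exponent $\psi(ct),$ any model with a scale parameter is scalable. The dimension counts the effective parameters other than location. It is at least one, because $t\partial_t\psi\in\R t$ only for constants.

Following \cite{Thoppe12}, we call $A\in\{0,1\}^{m\times N}$ \emph{$1$-identifiable} if its columns $a_1,\ldots,a_N$ are distinct and non-zero. A \emph{structure} $\mathcal S$ consists of such a matrix and a model for each link. For $\theta=(\theta_1,\ldots,\theta_N),$ let $\psi_j$ and $T_j$ denote the exponent and the tangent space of link $j$ at $\theta_j.$ Knowing the marginals of $Y=AX$ is the same as knowing
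\begin{equation}
\label{eq:Psi}
\Psi(\theta)=\sum_{j=1}^N a_j\otimes\psi_j .
\end{equation}
A structure is admissible if its models are, and $\dim\mathcal S$ is then the sum of their dimensions. Primes will always refer to a competing structure on the same $m$ paths. Our problem is to recover $A$ and the link distributions from \eqref{eq:Psi}, or from IID samples of each $Y_i.$

The condition on $A$ loses nothing. Links on no path are invisible. Links with equal columns can be merged into one, since the convolution of admissible models is admissible.

\section{Deforming Distribution Functions}
\label{sec:core}
We first isolate the deformations that different members of a model have in common. Call a finite dimensional space $C\subset V$ \emph{absorbing} if, for every finite dimensional $W\subset V,$
\[
T(\theta)\cap W\subset C\quad\text{for generic }\theta .
\]

\begin{lemma}
\label{lem:core}
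Every model has a smallest absorbing space, which we call its \emph{core}. It is unchanged if the parameter set is replaced by a non-empty connected open subset. If a finite dimensional $W$ contains the cores of $N$ models, then the images of $T_1,\ldots,T_N$ in $V/W$ are linearly independent subspaces for almost every $(\theta_1,\ldots,\theta_N).$
\end{lemma}
\begin{proof}
The dimensions of $T(\theta)$ and $T(\theta)+W$ are generically constant. So $\dim(T(\theta)\cap W)$ has a generic value $g(W).$ The function $g$ is monotone and bounded by the number of parameters. Let $W_1$ maximize it. For any $W,$ we have $g(W+W_1)=g(W_1),$ and hence generically
\[
T(\theta)\cap W\subset T(\theta)\cap(W+W_1)=T(\theta)\cap W_1 .
\]
Thus $W_1$ is absorbing. The intersection of two absorbing spaces is absorbing, so one of least dimension is the smallest.

A space $C$ is absorbing if and only if $g(W)=g(W\cap C)$ for all $W.$ Since $g$ can be computed on any open subset, the second claim follows.

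Lastly, fix $\theta_1,\ldots,\theta_{j-1}.$ For almost every $\theta_j,$ the space $T_j\cap(W+T_1+\cdots+T_{j-1})$ lies in the $j$th core and hence in $W.$ Now apply Fubini's theorem.
\end{proof}

For a finite dimensional $W,$ choose a basis $\{w_k\}$ and points $t_k$ with $w_k(t_l)=\delta_{kl}.$ Then $\Pi_Wv=v-\sum_kv(t_k)w_k$ is a projection with kernel $W$ that preserves analytic maps. We use it to compute modulo $W.$

We also need the following form of the constant rank theorem. Suppose $f:\Theta\to V^m$ is analytic and $df$ attains its maximal rank $D$ at $\theta.$ Let $\pi:V^m\to\R^D$ consist of finite linear combinations of point evaluations, with $d(\pi f)$ onto at $\theta.$ Such a $\pi$ exists. Near $\theta,$ the kernels of $df$ and $d(\pi f)$ coincide. Completing $\pi f$ to a coordinate system therefore gives
\begin{equation}
\label{eq:chart}
f=G\circ\pi f\quad\text{near }\theta,
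\end{equation}
with $G$ analytic on a ball in $\R^D.$ In particular, every vector in $\ker df(\theta)$ is the velocity of a curve on which $f$ is constant.

A \emph{power sum} is a function in $V$ annihilated by $P(t\partial_t)$ for some non-zero polynomial $P.$ Equivalently, it is a finite linear combination of the functions $t^\alpha(\log t)^k$ with $\alpha\in\mathbb C$ and integer $k\ge0.$

\begin{lemma}
\label{lem:mean}
Let $\delta$ be a linear combination of exponents of random variables with finite means. Suppose that either $\delta$ is a power sum, or $\sum_k\beta_k\delta(c_kt)\equiv0$ for finitely many distinct $c_k>0$ and real $\beta_k$ that are not all zero. Then $\delta\in\R t.$
\end{lemma}
\begin{proof}
By concavity, $\psi(t)/t$ decreases from the mean to a non-negative limit. Hence
\[
q(x)=\frac{d}{dx}\left[e^{-x}\delta(e^x)\right]
\]
is integrable on $\R.$ The hypothesis says that the Fourier transform of $q$ vanishes after multiplication by $P(1+i\omega)$ or by $\sum_k\beta_kc_k^{1+i\omega}.$ Both multipliers are non-zero entire functions of $\omega,$ and the transform is continuous. So $q=0.$
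\end{proof}

\begin{lemma}
\label{lem:scale}
The core $C$ of a scalable model consists of power sums. If the model is admissible, then $C\subset\R t.$ If, in addition, no member is a non-trivial translate of another, then $C=\{0\}.$
\end{lemma}
\begin{proof}
Work on a small ball where $\dim T(\theta)$ is maximal and some of the partial derivatives form a basis of $T(\theta).$ By Cramer's rule, $t\partial_t\psi_\theta$ is the derivative of $\psi_\theta$ along an analytic vector field. Let $\phi_s$ be its local flow, and put $R_sv(t)=v(e^st).$ The derivative of $\psi_{\phi_s(\theta)}(e^{-s}t)$ with respect to $s$ is zero. Hence $\psi_{\phi_s(\theta)}=R_s\psi_\theta,$ and differentiating in $\theta$ gives
\[
T(\phi_s(\theta))=R_sT(\theta).
\]
By Lemma~\ref{lem:core}, the family on the left has core $C.$ The family on the right has core $R_sC.$ So $R_sC=C$ for all small $s,$ and consequently $t\partial_t$ maps $C$ to itself. The characteristic polynomial of this map annihilates $C,$ which proves the first claim.

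Now let the model be admissible. Let $\theta$ be a point where $\Pi_C\psi$ has maximal rank, and let $w\in T(\theta)\cap C.$ By \eqref{eq:chart}, there is a curve $\theta(s)$ through $\theta$ on which $\Pi_C\psi$ is constant and $\psi$ has initial velocity $w.$ The difference $\psi_{\theta(s)}-\psi_\theta$ lies in $C,$ and so in $\R t$ by Lemma~\ref{lem:mean}. Thus $w\in\R t.$ It follows that $C\cap\R t$ is absorbing, i.e., $C\subset\R t.$ If there are no translates, the difference is zero. Then $w=0,$ and $\{0\}$ is absorbing.
\end{proof}

\section{Tomography Scheme for Scalable Models}
\label{sec:scheme}
We proceed in three steps. We first show that two structures which explain the same typical data have the same tangent space there. We then use $1$-identifiability to split this space link by link. Lastly, we turn the resulting uniqueness into an estimator.

\subsection{Comparison of Two Explanations}

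In the next lemma, no genericity is required of the competing point $\theta'.$

\begin{lemma}
\label{lem:overlap}
Let $f:\Theta\to V^m$ and $f':\Theta'\to V^m$ be analytic, with maximal ranks $D\ge1$ and $D'\le D.$ For almost every $\theta,$ the following holds for every $\theta'$ with $f'(\theta')=f(\theta).$ There are analytic maps $h$ near $\theta$ and $h'$ near $\theta'$ such that
\[
h(\theta)=\theta',\quad h'(\theta')=\theta,\quad f=f'\circ h,\quad f'=f\circ h'.
\]
\end{lemma}
\begin{proof}
Up to a null set, $\Theta$ is covered by countably many open sets $U$ on which $f=G\circ\pi f,$ where $\pi f$ is a submersion onto a ball $B\subset\R^D.$ Fix one of them.

By Sard's theorem, the critical values of $\pi f':\Theta'\to\R^D$ form a null set. At a regular point, $df'$ has rank at least $D,$ and so exactly $D,$ which is then its maximal rank. Hence the regular points are covered by countably many open sets $U'$ on which $f'=G'\circ\pi f',$ with $G'$ analytic on a ball $B'.$ As $B\cap B'$ is connected, either $G=G'$ throughout $B\cap B',$ or they agree only on a null set.

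Remove from $U$ the preimages under $\pi f$ of the critical values and of these countably many null sets. This removes a null set, because $\pi f$ is a submersion. Suppose that $\theta$ remains and $f'(\theta')=f(\theta).$ Then $\theta'$ is a regular point, so it lies in some $U'.$ The corresponding $G'$ agrees with $G$ at $\pi f(\theta),$ and hence throughout $B\cap B'.$ Let $h$ be $\pi f$ followed by a local section of $\pi f'$ through $\theta'.$ Define $h'$ symmetrically.
\end{proof}

\subsection{Link Matching using 1-identifiability}

The following lemma plays the role of the matching rule of \cite{Thoppe12}, with subspaces in place of sets of roots.

\begin{lemma}
\label{lem:match}
Let $A$ and $A'$ be $1$-identifiable. Let $E_1,\ldots,E_N$ be independent non-zero subspaces of $V$ with total dimension $D<\infty.$ Let $\dim E'_l\le d'_l,$ where $d'_l\ge1$ and $\sum_ld'_l\le D.$ Suppose
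\[
\sum_ja_j\otimes E_j\subset\sum_la'_l\otimes E'_l .
\]
Then, after renumbering, $A'=A$ and $E'_j=E_j$ for every $j.$
\end{lemma}
\begin{proof}
Let $0\ne v\in E_j$ and write $a_j\otimes v=\sum_la'_l\otimes v_l$ with $v_l\in E'_l.$ On a path $i$ through link $j,$ this reads $v=\sum_la'_{il}v_l.$ So $\sum_lE'_l$ contains every $E_j$ and has dimension at least $D.$ Consequently, the spaces $E'_l$ are independent, $\dim E'_l=d'_l,$ and $\sum_ld'_l=D.$

Substituting for $v$ gives
\[
\sum_l(a'_{il}a_j-a'_l)\otimes v_l=0 .
\]
By independence, $a'_l=a'_{il}a_j$ whenever $v_l\ne0.$ As $a'_l\ne0,$ this means $a'_l=a_j.$ There is thus a unique index $\sigma(j)$ with $a'_{\sigma(j)}=a_j,$ and $E_j\subset E'_{\sigma(j)}.$ The map $\sigma$ is injective since the columns of $A$ are distinct. Comparing total dimensions shows that $\sigma$ is onto and that all the inclusions are equalities.
\end{proof}

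\begin{proposition}
\label{prop:main}
Let $\mathcal S$ and $\mathcal S'$ be structures. Let $W$ be a finite dimensional space containing the cores of the models of $\mathcal S,$ and put $\Pi=\Pi_W.$ Let $d_j$ and $d'_l$ be the maximal dimensions of $\Pi T_j$ and $\Pi T'_l.$ Suppose these are positive and $\sum_ld'_l\le\sum_jd_j.$ Then, for almost every $\theta$ and every $\theta'$ with $\Psi'(\theta')=\Psi(\theta),$ the links of $\mathcal S'$ can be numbered so that
\begin{enumerate}
\item $A'=A;$
\item $\Pi T'_j=\Pi T_j,$ and these spaces are independent with dimensions $d_j;$
\item if all the models are scalable, then $t\partial_t(\psi_j-\psi'_j)\in W$ for every $j.$
\end{enumerate}
\end{proposition}
\begin{proof}
The image of $d(\Pi\Psi)$ is $\sum_ja_j\otimes\Pi T_j.$ By Lemma~\ref{lem:core}, for almost every $\theta$ the spaces $\Pi T_j$ are independent with dimensions $d_j.$ So $\Pi\Psi$ has maximal rank $D=\sum_jd_j,$ while $\Pi\Psi'$ has rank at most $D.$ Apply Lemma~\ref{lem:overlap} to these two maps. Differentiating $\Pi\Psi=\Pi\Psi'\circ h$ gives
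\[
\sum_ja_j\otimes\Pi T_j\subset\sum_la'_l\otimes\Pi T'_l .
\]
Lemma~\ref{lem:match} now yields the first two claims.

For the third, apply $\Pi\,t\partial_t$ to $\Psi(\theta)=\Psi'(\theta')$ to get
\[
\sum_ja_j\otimes\Pi\,t\partial_t(\psi_j-\psi'_j)=0 .
\]
By scalability and the second claim, the $j$th function here lies in $\Pi T_j.$ These spaces are independent and each $a_j$ is non-zero, so every such function vanishes.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{thm:main}
Let $\mathcal S$ and $\mathcal S'$ be admissible structures with $\dim\mathcal S'\le\dim\mathcal S.$ For almost every $\theta,$ the following holds for every $\theta'$ that gives the same path marginals. The two structures have the same number of links and, after renumbering,
\[
A'=A\quad\text{and}\quad X_j\stackrel{d}{=}X'_j+b_j\ \text{ for all }j,
\]
where $b$ is a constant vector with $Ab=0.$ If the supports of all the link distributions begin at $0,$ then $b=0.$
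\end{theorem}
\begin{proof}
By Lemma~\ref{lem:scale}, Proposition~\ref{prop:main} applies with $W=\R t.$ It gives $A'=A$ and $t\partial_t(\psi_j-\psi'_j)=b_jt.$ Exponents vanish at $0,$ so $\psi_j-\psi'_j=b_jt.$ Then \eqref{eq:Psi} gives $Ab=0.$ The last claim is immediate.
\end{proof}

The choice $\mathcal S'=\mathcal S$ is the GNT problem with known routing. The theorem also lets the data choose the routing and the models.

\begin{corollary}
\label{cor:library}
Fix a countable library of admissible models, and consider all structures on $m$ paths built from it. One can remove a null set from each structure so that, up to renumbering and shifts,
\begin{enumerate}
\item each remaining network is the only explanation of least dimension for its marginals, and
\item any two remaining networks with the same marginals have the same matrix and link distributions.
\end{enumerate}
\end{corollary}
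\begin{proof}
There are countably many pairs of structures. Remove the exceptional sets of Theorem~\ref{thm:main} for all of them. For the second claim, let $\mathcal S$ be the structure of larger dimension.
\end{proof}

The library may contain the phase type models of all orders, whose union is weakly dense among the distributions on $[0,\infty).$

\subsection{Estimation from Samples}

Take a finite list of admissible structures whose link distributions have supports beginning at $0.$ For instance, the list may contain every structure on $m$ paths built from a finite library. Restrict the parameters of each structure $\mathcal S$ to a compact set $K_{\mathcal S}.$ Let $\|\cdot\|$ be the $L^2$ norm over $t\in[1,2],$ and let $Y_{i1},\ldots,Y_{iL}$ be IID samples of $Y_i.$

\begin{algorithm}\textbf{Tomography with unknown routing}
\label{alg:main}

\noindent\textit{Phase 1: Estimate the path exponents.}

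For each path $i,$ set
\[
\hat\Psi_i(t)=-\log\Big(\frac1L\sum_{l=1}^L\exp(-tY_{il})\Big).
\]

\noindent\textit{Phase 2: Select the simplest fit.}
\begin{enumerate}
\item For each listed structure, minimize $\|\Psi(\theta)-\hat\Psi\|$ over its compact parameter set.
\item Accept the structure if the minimum is at most $L^{-1/3}.$
\item Output an accepted structure of least dimension and its minimizer. If there is none, report failure.
\end{enumerate}
\end{algorithm}

\begin{theorem}
\label{thm:est}
For every listed $\mathcal S$ and almost every $\theta\in K_{\mathcal S},$ there is a $\kappa>0$ such that, for all large $L,$ Algorithm~\ref{alg:main} returns $A$ up to the order of its columns with probability at least $1-\exp(-\kappa L^{1/3}).$ The fitted link exponents have error $O_P(L^{-1/2}),$ uniformly on compact subsets of $(0,\infty).$
\end{theorem}
\begin{proof}
Let $\epsilon_L=\|\hat\Psi-\Psi(\theta)\|.$ The variables $\exp(-tY_{il})$ lie in $[0,1].$ By the bounded differences inequality, the $L^2$ error of their average exceeds $L^{-1/2}+u$ with probability at most $\exp(-2Lu^2).$ Except with exponentially small probability, this average is at least $\frac12\mathbb E\exp(-2Y_i)$ on all of $[1,2],$ and there the logarithm is Lipschitz. Hence $\epsilon_L=O_P(L^{-1/2}),$ and $\epsilon_L\le L^{-1/3}$ with the stated probability.

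On this event, $\mathcal S$ is accepted. So the output $(\mathcal S',\hat\theta)$ satisfies $\dim\mathcal S'\le D:=\dim\mathcal S$ and $\|\Psi'(\hat\theta)-\Psi(\theta)\|\le2L^{-1/3}.$ By compactness, a structure that has no exact match of $\Psi(\theta)$ stays at a positive distance from it. For large $L,$ therefore, $K_{\mathcal S'}$ contains an exact match, and
\[
\|\Psi'(\hat\theta)-\Psi(\theta)\|\le2\epsilon_L .
\]
By Theorem~\ref{thm:main}, $A'=A$ and every exact match $\theta'$ has the true link exponents.

Let $\Lambda=(\psi'_1,\ldots,\psi'_N),$ so that $\Psi'=A\Lambda.$ The cores are zero by Lemma~\ref{lem:scale}, so $\Lambda$ has rank at most $D$ everywhere. By Proposition~\ref{prop:main}, $\Psi'$ has rank $D$ at each exact match $\theta'.$ Thus \eqref{eq:chart} gives $\Lambda=G(y)$ near $\theta',$ with $y=\pi A\Lambda.$ The map $y\mapsto AG(y)$ has an injective differential, also as a map into $L^2([1,2])^m.$ Near $\theta',$ the error in $y,$ and so the error in $\Lambda$ on a given compact interval, is therefore at most a constant times the error in $\Psi'.$ By compactness, such a bound holds on all of $K_{\mathcal S'}.$
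\end{proof}

\section{Universality}
\label{sec:univ}

\subsection{An Exact Criterion}
We now drop both scalability and finiteness of means. Call a model \emph{universal} if, for every known $1$-identifiable $A$ with all links following this model, and for almost every $\theta,$ any $\theta'$ with the same marginals has the same link distributions. Call $c\in V\setminus\{0\}$ a \emph{period} if $\psi_\theta+c$ belongs to the model for all $\theta$ in some non-empty open set, and $\psi_\theta-c$ does for all $\theta$ in another.

\begin{theorem}
\label{thm:crit}
A model is universal if and only if its core $C$ is zero and it has no period. A scalable model is universal if and only if $C$ is zero. If $C\ne\{0\},$ then identification fails at almost every $\theta,$ even locally, on every $A$ with $N>m\dim C.$
\end{theorem}
\begin{proof}
Suppose $C\ne\{0\}.$ Generically, each $T_j\cap C$ contains some $v_j\ne0,$ since otherwise $\{0\}$ would be absorbing. If $N>m\dim C,$ the vectors $a_j\otimes v_j\in C^m$ are dependent. So some vector in $\ker d\Psi$ changes a link exponent. Wherever $\Psi$ has maximal rank, it is the velocity of a curve on which $\Psi$ is constant. Matrices with $N>m\dim C$ exist because $N$ can be $2^m-1.$

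Suppose $c$ is a period, and take $Y_1=X_1+X_2,$ $Y_2=X_1+X_3.$ On an open set of parameters, the exponents $(\psi_1+c,\psi_2-c,\psi_3-c)$ give a second explanation.

Conversely, let $C=\{0\}.$ Apply Proposition~\ref{prop:main} with $\mathcal S'=\mathcal S$ and $W=\{0\}.$ For a scalable model, its third claim gives $\psi'_j=\psi_j.$ In general, take $h$ and $h'$ from Lemma~\ref{lem:overlap}. The spaces $T_j$ stay independent near $\theta,$ so Lemma~\ref{lem:match} gives $T'_j\circ h=T_j$ throughout a neighborhood. Differentiating $\Psi=\Psi'\circ h$ gives
\[
\sum_ja_j\otimes d(\psi'_j\circ h-\psi_j)=0,
\]
where the $j$th differential takes values in $T_j.$ Hence $\psi'_j\circ h=\psi_j+c_j$ near $\theta,$ for a fixed $c_j\in V.$ In the same way, $\psi_j\circ h'=\psi'_j-c_j$ near $\theta'.$ If there is no period, every $c_j$ is zero.
\end{proof}

\subsection{Mixtures with Known Components}
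The first extension proposed in \cite{Thoppe12} was to mixtures
\begin{equation}
\label{eq:mix}
F_j=\sum_kw_{jk}\Phi_{jk},\qquad\sum_kw_{jk}=1,
\end{equation}
of finitely many known distributions $\Phi_{jk}$ on $[0,\infty).$ These need not be scalable, but they can be handled directly. We allow negative weights as long as $F_j$ is a distribution, so the GH model with known rates is included.

\begin{theorem}
\label{thm:mix}
Let $A$ be known and $1$-identifiable, and let the $\Phi_{jk}$ be arbitrary. For almost every choice of weights, the marginals determine $F_1,\ldots,F_N$ among all distributions of the form \eqref{eq:mix}.
\end{theorem}
\begin{proof}
Let $E_j$ be the real span of the Laplace transforms of the components of link $j.$ All these transforms generate a field of meromorphic functions on $\mathrm{Re}\,t>0$ that is finitely generated over $\mathbb C.$ If this field is $\mathbb C,$ all delays are zero. Otherwise, choose a normal projective variety that has it as function field. On this variety, prime divisors have positive degree, principal divisors have degree zero, and only constants have the zero divisor.

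Let $B_j$ be the least divisor such that $\mathrm{div}\,M+B_j$ is effective for all non-zero $M\in E_j.$ By minimality, a given prime divisor occurs in $\mathrm{div}\,M+B_j$ only for $M$ in a proper subspace of $E_j.$ Let $M_j$ be the transform of $F_j.$ By Fubini's theorem, for almost all weights no two of the divisors $D_j=\mathrm{div}\,M_j+B_j$ share a component.

Define $D'_j$ likewise for a competitor. Then $\deg D'_j=\deg D_j,$ and $\sum_ja_{ij}D'_j=\sum_ja_{ij}D_j$ for every $i.$ Fix a prime divisor, and let $e,e'\in\mathbb Z_+^N$ list its multiplicities in the $D_j$ and in the $D'_j.$ Then $Ae'=Ae.$ If $e=0,$ then $e'=0.$ Otherwise $Ae'=e_ja_j$ for a single link $j,$ and any path through $j$ shows that $\sum_le'_l\ge e_j.$ In case of equality, each $l$ with $e'_l>0$ lies on all the paths through $j$ and on no others. So $l=j$ and $e'=e.$

Since the total degrees agree, equality holds for every prime divisor. Thus $M'_j/M_j$ is constant, and letting $t\to0$ shows that it is $1.$
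\end{proof}

\subsection{Links of Unknown Shape}
Differences in scale can identify the network even with no parametric model. In the next result, the common shape is arbitrary and the genericity condition is explicit.

\begin{theorem}
\label{thm:shape}
Let $A$ be $1$-identifiable with $N\ge2.$ Let $X_j\stackrel{d}{=}c_jZ,$ where $Z\ge0$ is non-constant with finite mean and $\log c_1,\ldots,\log c_N$ are linearly independent over $\mathbb Q.$ Suppose a $1$-identifiable $A'$ with at most $N$ columns gives the same marginals with independent $X'_l\stackrel{d}{=}c'_lZ',$ for some $Z'\ge0$ and $c'_l>0.$ Then, after renumbering, $A'=A$ and $X'_j\stackrel{d}{=}X_j$ for all $j.$
\end{theorem}
\begin{proof}
The numbers $e_j=\log c_j$ and $e'_l=\log c'_l$ generate a group $\Gamma\cong\mathbb Z^n.$ Its real group ring is a ring of Laurent polynomials. We write its monomials as $x^u,$ $u\in\Gamma,$ and let $x^u$ act on $V$ by the dilation $R_u.$ Put
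\[
P=\sum_ja_jx^{e_j},\qquad P'=\sum_la'_lx^{e'_l}.
\]
If $\varphi$ and $\varphi'$ are the exponents of $Z$ and $Z',$ then $P_i\varphi=P'_i\varphi'$ for every path $i.$

\emph{Step 1: Eliminate the shape.} Dilations commute, so $(P_iP'_k-P_kP'_i)\varphi=0.$ Since $\varphi\notin\R t,$ Lemma~\ref{lem:mean} gives $P_iP'_k=P_kP'_i.$ The matrix $A$ has two independent rows, say the first two. Then $P_1$ and $P_2$ are non-proportional linear forms in the independent variables $x^{e_j}.$ They are thus coprime in the group ring of $\Gamma_0=\sum_j\mathbb Ze_j.$ Splitting $P_1P'_2=P_2P'_1$ along the cosets of $\Gamma_0$ shows that $P'_1=gP_1$ for some $g.$ Cancelling $P_1$ in the other relations gives $P'=gP,$ with $g\ne0.$

\emph{Step 2: Show that $g$ is a monomial.} Let $S$ be the support of $g,$ and consider linear functionals $\ell$ on $\Gamma\otimes\R.$ The $e_j$ are linearly independent in this space. So the open cone $\mathcal C_j,$ on which $\ell(e_j)>\ell(e_k)$ for all $k\ne j,$ is non-empty.

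If $\ell\in\mathcal C_j$ has a unique maximizer $u$ on $S,$ then the coefficient of $gP$ at $u+e_j$ is a non-zero multiple of $a_j.$ The columns of $A$ are pairwise non-parallel, and $gP=P'$ has at most $N$ terms. Hence $u=u_j$ depends only on $j,$ and the support of $gP$ consists of exactly the $N$ points $u_j+e_j.$

For $j\ne k,$ take $\ell$ with $\ell(e_j)=\ell(e_k)>\ell(e_r)$ for all other $r.$ Let $S_\ell$ be its set of maximizers on $S.$ Since $a_j$ and $a_k$ are linearly independent, the terms of $gP$ on which $\ell$ is largest have support
\[
(S_\ell+e_j)\cup(S_\ell+e_k).
\]
This set has at least $|S_\ell|+1$ points. But only $u_j+e_j$ and $u_k+e_k$ can reach this level of $\ell.$ So $|S_\ell|=1,$ and perturbing $\ell$ into $\mathcal C_j$ and into $\mathcal C_k$ shows that $u_j=u_k.$ Thus all generic functionals have the same maximizer on $S.$ Comparing $\ell$ with $-\ell$ gives $|S|=1.$

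\emph{Step 3: Recover the links.} We now have $P'=\gamma x^uP.$ Hence $A'$ has $N$ columns and, after renumbering, $e'_j=e_j+u$ and $a'_j=\gamma a_j.$ As the columns are binary, $\gamma=1.$ Consequently $P_1(\varphi-R_u\varphi')=0.$ The path delays have finite means, so $Z'$ does too, and Lemma~\ref{lem:mean} gives $\varphi-R_u\varphi'=\beta t.$ Finally, $0=P_1(\beta t)=\beta t\sum_ja_{1j}c_j$ forces $\beta=0.$ Therefore $R_{e'_j}\varphi'=R_{e_j}\varphi$ for every $j.$
\end{proof}

\section{Examples}
\label{sec:ex}

\subsection{Networks with General Topology}

\begin{example}
The gamma, inverse Gaussian and lognormal families are admissible. So are the Pareto family with tail index above one, the Weibull family with shape in $(0,1)$ or in $(1,\infty),$ and the phase type family of any order with free positive rates. Admissibility is preserved under convolution, under mixing with free weights, and under adding an atom at zero or a free propagation delay. By Theorem~\ref{thm:main}, $m$ unicast paths can identify as many as $2^m-1$ such links, along with the paths that each lies on.
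\end{example}

\begin{example}
Fix any packet size distribution with finite variance, and let $Q$ be the Laplace transform of its stationary excess distribution. The waiting time in an M/G/1 queue with load $\rho\in(0,1)$ and capacity $1/c$ has exponent
\[
\log(1-\rho Q(ct))-\log(1-\rho).
\]
This model is admissible, and its supports begin at $0.$ The same holds for compound Poisson delays with exponent $\lambda(1-\mathbb E\exp(-ctJ)),$ where $J>0$ is any fixed variable with finite mean. Both families are infinitely divisible, so every path delay has a continuum of factorizations. Theorems~\ref{thm:main} and \ref{thm:est} nevertheless apply.
\end{example}

\subsection{Network with Tree Topology}

The tree with $Y_1=X_1+X_2$ and $Y_2=X_1+X_3$ shows that the following hypotheses of Theorem~\ref{thm:main} cannot be dropped.

\begin{example}
\begin{enumerate}
\item \emph{Scalability.} For Poisson delays, or gamma delays with a common known scale, part of $X_1$ can be moved to both $X_2$ and $X_3.$
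\item \emph{Finite means.} The model with exponent $\beta\sqrt t+\log(1+ct)$ is scalable, but its stable part can be moved in the same way.
\item \emph{The null set.} In the full gamma family, the first ambiguity reappears when the three scales coincide.
\item \emph{The dimension bound.} Three exponential links have total dimension $3.$ Two disjoint links, each a sum of two exponentials, give the same marginals with total dimension $4.$
\end{enumerate}
\end{example}

\section{Discussion}
\label{sec:disc}
This paper showed that the success of unicast tomography for exponential type delays is an instance of a general fact. Among analytic models with a free scale, the only obstruction is a deformation by power sums, and for finite means this is just a constant shift. At almost every parameter value, asynchronous unicast probes therefore determine both the link distributions and the routing matrix.

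Some limitations remain. The constants in Theorem~\ref{thm:est} depend on the parameter and cannot be uniform near the exceptional set. Algorithm~\ref{alg:main} involves non-convex minimization, and we make no claim about its running time. Lastly, Theorem~\ref{thm:shape} allows a single unknown shape. We do not know how many different unknown shapes $m$ paths can identify.

\end{document}
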